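# Efficient Substitution Estimation of the Risks of Many Dose–Response Curves: Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Díaz and van der Laan estimate the risk of a candidate dose–response curve with an efficient substitution estimator, but they substitute a different distribution for each candidate. We determine when one distribution can serve a whole library. We treat the marginal curve, with outcomes and candidates in $[0,1]$ and bounded inverse probability weights. For the worst library of $K$ candidates, $33\le K\le e^n$, the uniform distance from the efficient linear expansion of the risks to the parameter space has exact order $\sqrt{\log(1+K/n)/n}$. Thus, given sufficiently accurate nuisance estimators, every library admits a uniformly efficient single substitution if and only if $K=o(n)$. In a randomized trial with outcome regression in $[1/4,3/4]$, a single substitution raises the worst-library minimax mean squared error per candidate from order $1/n$ to order $\log(2+K/n)/n$. Finally, for a given library, the worst-case distance over weight measures and distributions is $o(n^{-1/2})$ if and only if the library's combinatorial discrepancy on $n$ doses is $o(\sqrt n)$.

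**Keywords:** causal inference, dose–response curve, TMLE, substitution estimator, minimax lower bound, discrepancy

## 1 Introduction

The risk of a candidate causal dose–response curve can be estimated at the parametric rate even though the curve itself cannot. Díaz and van der Laan [1] study two efficient estimators of this risk: the cross-validated augmented inverse probability weighted estimator (A-IPTW) and a cross-validated targeted minimum loss-based estimator (CV-TMLE). They favor the second because it is a substitution estimator and therefore respects the parameter space.

Their targeting step is run once per candidate. Each reported risk belongs to some distribution, but no distribution need have all the reported risks. We ask how far their result can be strengthened by requiring one distribution for the whole library. We call this *joint substitution*.

Van der Laan, Carone and Luedtke [2] point out this feature of [1] and construct joint substitution estimators of related risks under sieve approximation and entropy conditions. Other constructions use universal least favorable submodels [3], kernels with Donsker conditions [4], or highly adaptive bases [5]. These works give sufficient conditions for particular methods. The closest negative result is due to Bickel and Ritov [6]. They show that a rate-optimal estimator cannot be plugged efficiently into the expectations of all bounded functions, although this is possible for quadrants. A logarithmic cost of respecting the parameter space is also known in differential privacy [7].

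The main contribution of this article is a set of matching upper and lower bounds for joint substitution, for marginal curves under boundedness and positivity. The threshold for arbitrary finite libraries is $K=o(n)$, with no smoothness, entropy or eigenvalue condition. For a given library, the worst-case obstruction is its combinatorial discrepancy. The lower bounds apply to every joint substitution estimator, whether or not it estimates the curve well.

Discrepancy has previously been connected to approximation by subsamples [8], and to empirical processes and shattering by convex hulls [9]. To our knowledge, its connection to efficient substitution is new. Our proofs use Spencer's theorem [10], a halving argument of Alon et al. [11], the partial coloring method of Eldan and Singh [12], and the constrained risk argument of Brown and Low [13].

Section 2 defines the problem and shows what can go wrong with separate targeting. Section 3 treats asymptotic linearity for finite libraries, Section 4 treats mean squared error, and Section 5 gives the characterization by discrepancy. Section 6 discusses limitations. Proofs are in the appendices.

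## 2 Definition and substitution estimation of the risks of a library

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with empirical distribution $\mathbb P_n$. The dose $A$ lies in a Borel subset $\mathcal A$ of a Euclidean space, and $Y\in[0,1]$. Let $\bar Q_0(A,W)=E(Y\mid A,W)$, and let $g_0$ be the conditional density of $A$ given $W$ with respect to a measure $\mu$.

The user chooses a probability measure $d\nu=h\,d\mu$ on $\mathcal A$. We assume positivity throughout: $h\le Bg_0$ for a constant $B\ge1$. With $w_0=h/g_0$, every bounded $F$ then satisfies

$$E\{w_0F(A,W)\mid W\}=\int F(a,W)\,d\nu(a).\tag{1}$$

The marginal dose–response curve is $\psi_0(a)=E\bar Q_0(a,W)$. In the nonparametric model it ranges over the set $\mathcal Q$ of all measurable functions from $\mathcal A$ to $[0,1]$. The risk of a candidate $\psi$ under a distribution with curve $q$ is

$$R(\psi,q)=\int(\psi^2-2\psi q)\,d\nu.$$

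As in Section 4 of [1], we omit the term that does not involve $\psi$. Write $R_0(\psi)=R(\psi,\psi_0)$. The double robust loss is

$$L_{\bar Q,w}(\psi)=\int\psi^2d\nu-2w\,\psi(A)\{Y-\bar Q(A,W)\}-2\int\psi(a)\bar Q(a,W)\,d\nu(a),$$

and the efficient influence function is $D_0(\psi)=L_{\bar Q_0,w_0}(\psi)-R_0(\psi)$. An estimator of $R_0(\psi)$ is efficient when it is within $o_P(n^{-1/2})$ of

$$R_n^{\rm lin}(\psi)=R_0(\psi)+\mathbb P_nD_0(\psi).$$

A *library* is a finite or countable set $\mathcal F\subset\mathcal Q$. We write $\|\cdot\|_{\mathcal F}$ for the supremum of the absolute value over $\psi\in\mathcal F$. An estimator $\hat R$ is *uniformly efficient* if $\|\hat R-R_n^{\rm lin}\|_{\mathcal F}=o_P(n^{-1/2})$.

The letters $c,C$ denote positive absolute constants. The *null trial* is the distribution with no covariates, $A\sim\nu$, and $Y$ an independent fair coin.

### 2.1 Candidate-specific substitution

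The CV-TMLE of [1] fits the fluctuation $\operatorname{logit}\hat{\bar Q}-2\varepsilon\psi h/\hat g$ separately for each candidate $\psi$. The resulting disagreement between fitted distributions can harm selection.

**Proposition 1 (Separate targeting).** *Let $A$ and $\nu$ be uniform on $[0,1]$, with no covariates, $\hat g=g_0$, $\hat{\bar Q}\equiv1/2$, and folds of equal size. Put $b=n^{-1/3}$, and let $Y$ be binary with $\psi_0=\frac12 1_{[0,b]}$. Given the two candidates $\psi_1=\psi_0$ and $\psi_2=\psi_0+\frac b4 1_{(b,1]}$, the CV-TMLE selects $\psi_2$ with probability tending to $P\{N(0,1)>1/4\}$. Its expected excess risk is of order $n^{-2/3}$.*

In this example Theorem 2 of [1] gives a bound of order $\log n/n$. Its constant therefore cannot depend only on the supremum norm bounds assumed there. Since $P_0$ varies with $n$, the example does not contradict a statement about one fixed distribution.

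### 2.2 Joint substitution

A *joint substitution estimator* has the form $R(\cdot,\hat q)$ for a single estimated curve $\hat q\in\mathcal Q$. Define the *substitution gap*

$$\Delta_n=\inf_{q\in\mathcal Q}\|R(\cdot,q)-R_n^{\rm lin}\|_{\mathcal F}.$$

Every joint substitution estimator has uniform remainder at least $\Delta_n$.

Conversely, let $\tilde R$ be any estimator of the risks. Define its *projection* $\hat q$ to be a minimizer, to within $1/n$, of $\|R(\cdot,q)-\tilde R\|_{\mathcal F}$ over $q\in\mathcal Q$. This is a convex program. It may be restricted to a countable $L^1(\nu)$-dense subset of $\mathcal Q$, which settles measurability. By the triangle inequality,

$$\Delta_n\le\|R(\cdot,\hat q)-R_n^{\rm lin}\|_{\mathcal F}\le\Delta_n+2\|\tilde R-R_n^{\rm lin}\|_{\mathcal F}+1/n.\tag{2}$$

Thus $\Delta_n$ separates the cost of substitution from the cost of estimating nuisance parameters.

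## 3 Asymptotic linearity of joint substitution estimators

Define

$$r(n,K)=\sqrt{\frac{\log(1+K/n)}{n}}.$$

For $K\le n$ this is of order $\sqrt K/n$.

**Theorem 1 (The gap for finite libraries).**

*(a) For every library of at most $K$ candidates, and all $\nu$ and $P_0$ with $h\le Bg_0$,*

$$E\Delta_n\le CB\,r(n,K).$$

*(b) Let $n\ge16$ and $33\le K\le e^n$. In the null trial with $\nu$ uniform on $[0,1]$, there is a library of at most $K$ step functions for which*

$$P\{\Delta_n\ge c\,r(n,K)\}\ge1/64.$$

Now let the candidates be algorithms $\hat\Psi_1,\dots,\hat\Psi_{K_n}$ with values in $\mathcal Q$. Use a fixed number $V$ of equal folds. For fold $v$, the training sample yields curves $\hat\psi_{k,v}$ and estimators $\hat{\bar Q}_v\in[0,1]$ and $\hat w_v\in[0,B]$. Let $\delta_Q$ and $\delta_w$ be the largest $L^2(P_0)$ errors of these two estimators over the folds.

Let $\mathbb P_v$ be the empirical distribution of the validation sample. Let $\hat q_v$ be the projection of the A-IPTW estimator $\mathbb P_vL_{\hat{\bar Q}_v,\hat w_v}$ for the library $\{\hat\psi_{k,v}:k\le K_n\}$. As in [1], the substituted curve depends on the fold. It no longer depends on the candidate.

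**Corollary 1 (Uniform asymptotic linearity).** *Suppose that*

$$K_n=o(n),\qquad \delta_w\delta_Q=o_P(n^{-1/2}),\qquad(\delta_w+\delta_Q)\sqrt{\log 2K_n}=o_P(1).$$

*Then*

$$\max_{k\le K_n}\Big|\frac1V\sum_{v=1}^V\big\{R(\hat\psi_{k,v},\hat q_v)-R_0(\hat\psi_{k,v})-\mathbb P_vD_0(\hat\psi_{k,v})\big\}\Big|=o_P(n^{-1/2}).$$

### 3.1 Discussion of the assumptions

1. If $K_n/n$ does not tend to zero, Theorem 1(b) gives libraries for which no joint substitution estimator is uniformly efficient. This holds even when both nuisance parameters are known and $B=1$.

2. The conditions on $\delta_w$ and $\delta_Q$ serve only to make the A-IPTW uniformly efficient. The regression $\bar Q_0$ may take the values 0 and 1.

3. The substituted curve can also be made consistent. Let $\psi_n=n^{-1}\sum_i\bar Q_0(\cdot,W_i)$ and $0<\kappa\le1$. The proof of Theorem 1(a) allows $q$ to be confined within supremum distance $\kappa$ of $\psi_n$, at the cost of a factor $\kappa^{-3}$. Corollary 1 therefore still holds if the projection is confined to an $L^2(\nu)$ ball around the G-computation curve $\mathbb P_v\hat{\bar Q}_v(\cdot,W)$, with radius tending to zero slowly enough.

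## 4 Minimax mean squared error of joint substitution estimators

Theorem 1 concerns the largest remainder in the library. The next theorem shows that joint substitution also damages the estimate of an individual risk, since its maximum over candidates is outside the expectation.

Let $\nu$ be uniform on $[0,1]$. Let $\mathcal M$ consist of the randomized trials in which $A\sim\nu$ independently of $W$ and $1/4\le\bar Q_0\le3/4$.

**Theorem 2 (Minimax error).** *For $1\le K\le e^n$,*

$$c\,\frac{\log(2+K/n)}n\le\sup_{|\mathcal F|\le K}\ \inf_{\hat q}\ \sup_{P_0\in\mathcal M}\ \max_{\psi\in\mathcal F}E\{R(\psi,\hat q)-R_0(\psi)\}^2\le C\,\frac{\log(2+K/n)}n,$$

*where the infimum is over all estimators with values in $\mathcal Q$.*

For comparison, $\int\psi^2d\nu-2\mathbb P_n\{\psi(A)Y\}$ has mean squared error at most $1/n$ for every candidate. Clipping it to the range of $R(\psi,\cdot)$ gives a candidate-specific substitution estimator with no larger error. The logarithm is therefore due entirely to the use of one distribution for all candidates.

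## 5 Characterization of the gap by discrepancy

Fix a library $\mathcal F$ and a constant $B\ge1$. Let $G_n$ be the supremum of $E\Delta_n$ over all weight measures $\nu$, including discrete ones, and all $P_0$ with $h\le Bg_0$. Define the hereditary discrepancy on at most $t$ doses by

$$\operatorname{disc}(t)=\sup_{S\subset\mathcal A,\ |S|\le t}\ \min_{\sigma\in\{-1,1\}^S}\ \sup_{\psi\in\mathcal F}\Big|\sum_{a\in S}\sigma_a\psi(a)\Big|.$$

It measures how well any set of doses can be split into two groups that every candidate scores equally. Put $\Gamma(t)=\max_{1\le m\le t}mG_m$. Both functions are zero for $t<1$.

**Theorem 3 (Discrepancy characterization).** *For every library and every $n$,*

$$nG_n\le CB\sum_{j\ge0}(j+1)^2\operatorname{disc}(n/2^j),\tag{3}$$

$$\operatorname{disc}(n)\le C\Big\{1+\sum_{j\ge0}\Gamma(n/2^j)\Big\}.\tag{4}$$

*Consequently, for each $\rho>0$, $G_n=O(n^{\rho-1})$ if and only if $\operatorname{disc}(n)=O(n^\rho)$, and likewise with $o$ in place of $O$. In particular,*

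$$G_n=o(n^{-1/2})\iff\operatorname{disc}(n)=o(\sqrt n).$$

In the following examples we use rational parameters or a countable dense subclass.

1. *Logistic polynomial models.* The simulation in [1] uses curves whose logit is a polynomial of degree at most $p$. Each has at most $p$ monotone pieces, so alternating signs along the ordered doses give $\operatorname{disc}(n)\le p$. For the entire model, $G_n\le CBp\log^3(2n)/n$.

2. *Threshold responses to $p\ge2$ drugs.* Indicators of half-spaces in $\mathbb R^p$ have discrepancy of exact order $n^{1/2-1/(2p)}$ [14, 15]. Hence $G_n=O(n^{-1/2-1/(2p)})$, and $O$ cannot be replaced by $o$.

3. *Curves on $[0,1]^p$ with Lipschitz constant 1.* The discrepancy has order $n^{1-1/p}$. For the upper bound, alternate signs along a path of length $O(n^{1-1/p})$ through the doses. For the lower bound, assign arbitrary signed perturbations of order $n^{-1/p}$ on a regular grid. Hence $G_n=o(n^{-1/2})$ for one drug, but not for two or more.

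## 6 Discussion

Efficiency and substitution are compatible for one risk. For a library they are compatible, in the worst case, exactly when its discrepancy is $o(\sqrt n)$. For arbitrary finite libraries the limit is $K=o(n)$.

The results have several limitations. They concern the marginal curve and not curves within covariate strata. We determine orders and not constants. Inequality (4) uses discrete weight measures that depend on $n$, so a particular $\nu$ may be easier, whereas Theorems 1(b) and 2 hold for the fixed uniform measure. We do not claim that the projected curve converges at a minimax rate, or that the selector based on it has an optimal oracle inequality.

## Appendix A: Upper bounds

Let $\mathcal C$ be the convex hull of $\mathcal F\cup(-\mathcal F)$, and put

$$\overline{\operatorname{disc}}(n)=\sum_{j\ge0}(j+1)^2\operatorname{disc}(n/2^j).$$

Below, $\gamma,\gamma'$ are independent standard Gaussian vectors and the $\epsilon_i$ are independent random signs. We use four known results.

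* **Spencer's theorem [10].** If $m\le K$ and $M$ is a $K\times m$ matrix with entries in $[-1,1]$, some $\sigma\in\{-1,1\}^m$ has $\|M\sigma\|_\infty\le C\sqrt{m\log(2K/m)}$.
* **Gaussian concentration.** If $\phi$ is $L$-Lipschitz, then $E\exp[s\{\phi(\gamma)-E\phi(\gamma)\}]\le e^{s^2L^2/2}$ for all real $s$.
* **The Maurey–Pisier inequality [16, Theorem 2.2].** For Lipschitz $F:\mathbb R^n\to\mathbb R^n$ and convex $\Phi$, we have $E\Phi\{F(\gamma)-EF(\gamma)\}\le E\Phi\{\frac\pi2F'(\gamma)\gamma'\}$.
* **Contraction with an offset [17, Lemma 5].** If $T$ is $L$-Lipschitz, then $E\sup_f\{o(f)+\sum_i\epsilon_iT(x_i(f))\}\le E\sup_f\{o(f)+L\sum_i\epsilon_ix_i(f)\}$ for bounded real functions $o,x_1,\dots,x_n$.

The first lemma follows the argument of [11]. A class $\mathcal H\subset\{0,1,*\}^n$ *shatters* a set $I$ if every pattern in $\{0,1\}^I$ is the restriction of a member of $\mathcal H$.

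**Lemma 1.** *Let $\mathcal H$ be nonempty, and let $d$ be the largest size of a shattered set. There is a family $\mathcal S$ of subsets of $\{1,\dots,n\}$ such that each $p\in\mathcal H$ has an $S\in\mathcal S$ with $\{i:p_i=1\}\subset S\subset\{i:p_i\ne0\}$, and*

$$\log|\mathcal S|\le2d\log^2(en/d).$$

*The right side is read as zero if $d=0$.*

*Proof.* Let $s(\mathcal H)$ count the shattered sets, and put $\mathcal H_{i,y}=\{p\in\mathcal H:p_i=y\}$. Then

$$s(\mathcal H)\ge s(\mathcal H_{i,0})+s(\mathcal H_{i,1}).$$

Indeed, a set $I$ shattered by either subclass omits $i$ and is shattered by $\mathcal H$. If both subclasses shatter $I$, then $\mathcal H$ also shatters $I\cup\{i\}$.

Given $p$, scan $i=1,\dots,n$, keeping a class $\mathcal H'$ that starts as $\mathcal H$. Predict the $y\in\{0,1\}$ that maximizes $s(\mathcal H'_{i,y})$, with ties resolved by a fixed rule. If $p_i=1-y$, record a mistake, output $1-y$, and replace $\mathcal H'$ by $\mathcal H'_{i,1-y}$. Otherwise output $y$. The output agrees with $p$ wherever $p_i\ne*$, and it is determined by the set of mistakes.

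Each mistake at least halves $s(\mathcal H')$, which stays at least 1 because $p\in\mathcal H'$. If $d=0$ there are no mistakes. Otherwise $s(\mathcal H)\le(en/d)^d$, so there are at most $k=d\log_2(en/d)$ mistakes. For $0<t\le1$, the number of subsets of size at most $k$ is at most $t^{-k}(1+t)^n$. Taking $t=d/n$ gives $\log|\mathcal S|\le k\log(n/d)+d\le2d\log^2(en/d)$. $\square$

**Lemma 2.** *Fix $a_1,\dots,a_n\in\mathcal A$, $b_1,\dots,b_n\in[-1,1]$ and $0<\kappa\le1$. Let*

$$\Lambda=E\sup_{f\in\mathcal C}\sum_i\{\gamma_ib_if(a_i)-\kappa|b_if(a_i)|\}.$$

*Then $\Lambda\le C\kappa^{-2}\,\overline{\operatorname{disc}}(n)$. If $|\mathcal F|\le K$, then also $\Lambda\le C\kappa^{-3}n\,r(n,K)$.*

*Proof. Step 1: level sets.* By symmetry we may take $b_i\ge0$. Writing $f=f_+-f_-$ and using $\mathcal C=-\mathcal C$,

$$\Lambda\le2E\sup_f\sum_i(\gamma_i-\kappa)b_if_+(a_i).$$

Put $\tau_l=(1+\kappa/2)^{-l}$. At level $l\ge1$, a function $f$ labels index $i$ with 1 if $f(a_i)\ge\tau_{l-1}$, with 0 if $f(a_i)\le\tau_l$, and with $*$ otherwise. Apply Lemma 1 to these labelings. It gives a dimension $d_l$, a family $\mathcal S_l$, and a set $S_l(f)\in\mathcal S_l$ for each $f$. Define

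$$\tilde f_i=\sum_{l\ge1}(\tau_l-\tau_{l+1})1\{i\in S_l(f)\}.$$

If $f(a_i)\le0$, then $\tilde f_i=0$. If $\tau_k<f(a_i)\le\tau_{k-1}$, then $\tau_{k+1}\le\tilde f_i\le\tau_k$. Hence $0\le f_+(a_i)-\tilde f_i\le\frac54\kappa\tilde f_i$, and

$$(\gamma_i-\kappa)f_+(a_i)\le Z_i\tilde f_i,\qquad Z_i=\gamma_i-\kappa+\tfrac54\kappa(\gamma_i)_+.$$

The variable $Z_i$ is a 3-Lipschitz function of $\gamma_i$, and $EZ_i\le-\kappa/2$ because $E(\gamma_i)_+<2/5$. Thus $Ee^{sZ_i}\le1$ for $0\le s\le\kappa/9$. By Jensen's inequality,

$$E\max_{S\in\mathcal S_l}\sum_{i\in S}b_iZ_i\le\frac9\kappa\log|\mathcal S_l|.$$

Therefore

$$\Lambda\le\frac{18}\kappa\sum_{l\ge1}(\tau_l-\tau_{l+1})\log|\mathcal S_l|.\tag{5}$$

*Step 2: discrepancy bounds the dimensions.* Take a set $I$ of $d_l\ge1$ indices shattered at level $l$. Their doses are necessarily distinct. For $\sigma\in\{-1,1\}^I$, choose $f_\sigma\in\mathcal C$ with labels $(1+\sigma_i)/2$. Then

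$$\frac\kappa2\tau_ld_l\le\sum_{i\in I}\sigma_i\{f_\sigma(a_i)-f_{-\sigma}(a_i)\}\le2\sup_{\psi\in\mathcal F}\Big|\sum_{i\in I}\sigma_i\psi(a_i)\Big|.$$

Minimizing over $\sigma$ gives $\tau_l\le4\operatorname{disc}(d_l)/(\kappa d_l)$. This is the relation between shattering and discrepancy used in [9].

Fix $j\ge0$, put $m=n/2^j$, and consider the levels with $m/2<d_l\le m$. Their weights $\tau_l-\tau_{l+1}$ sum to at most their largest $\tau_l$, hence to at most $8\operatorname{disc}(m)/(\kappa m)$. Each of them has $\log|\mathcal S_l|\le8(j+1)^2m$. Summing over $j$ in (5) proves the first bound.

*Step 3: finite libraries.* If $n\le K$, Spencer's theorem gives $\overline{\operatorname{disc}}(n)\le C\sqrt{n\log(2K/n)}$, which proves the second bound in this case. Applying this with both $n$ and $K$ replaced by $\max(N,K)$ also gives, for every $N$,

$$\overline{\operatorname{disc}}(N)\le C\sqrt{N+K}.\tag{6}$$

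Now let $K<n$. Put $y_f=(b_if(a_i))_{i\le n}$, and let $\Pi$ be the orthogonal projection onto the span of these vectors. Its rank is at most $K$. Define

$$F(\gamma)_i=\operatorname{sign}\{(\Pi\gamma)_i\}\,(|(\Pi\gamma)_i|-\kappa/2)_+,\qquad\Phi(x)=\sup_f\{\langle x,y_f\rangle-\tfrac\kappa2\|y_f\|_1\}.$$

Since $\|\Pi\gamma-F(\gamma)\|_\infty\le\kappa/2$, we have $\Lambda\le E\Phi\{F(\gamma)\}$.

The map $F$ is Lipschitz and odd, so $EF(\gamma)=0$. Almost everywhere $F'(\gamma)=M\Pi$, where $M$ is diagonal with entries $1\{|(\Pi\gamma)_i|>\kappa/2\}$. The Maurey–Pisier inequality gives

$$\Lambda\le E\Phi(\tfrac\pi2M\Pi\gamma')\le E\Phi(\tfrac\pi2M\gamma').$$

The last step is Jensen's inequality, since $\gamma'-\Pi\gamma'$ is centered and independent of $(M,\Pi\gamma')$.

Condition on $M$, let $N$ be its trace, and discard the penalty outside its $N$ active coordinates. The first bound, with $\kappa/\pi$ in place of $\kappa$, and (6) give $\Lambda\le C\kappa^{-2}E\sqrt{N+K}$. Finally, $EN\le4\kappa^{-2}E\|\Pi\gamma\|_2^2\le4K/\kappa^2$. Hence $\Lambda\le C\kappa^{-3}\sqrt K\le C\kappa^{-3}n\,r(n,K)$. $\square$

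The next lemma is an offset symmetrization like that of [18], with an absolute value in place of a square.

**Lemma 3.** *Let $(A_i,\xi_i)$ be independent pairs, not necessarily identically distributed, with $|\xi_i|\le B$. Put $X_i(f)=\xi_if(A_i)$. For $0<\kappa\le1$, the quantity*

$$E\sup_{f\in\mathcal C}\sum_i\{X_i(f)-EX_i(f)-\kappa E|X_i(f)|\}$$

*obeys both bounds of Lemma 2, multiplied by $CB$.*

*Proof.* With $T(x)=x+\kappa|x|/2$, the summand equals

$$T(X_i)-ET(X_i)-\tfrac\kappa2|X_i|-\tfrac\kappa2E|X_i|.$$

Introduce an independent copy of the sample, apply Jensen's inequality, and exchange each pair with its copy at random. This bounds the expectation by

$$2E\sup_f\sum_i\{\epsilon_iT(X_i)-\tfrac\kappa2|X_i|\}.$$

Contraction replaces $\epsilon_iT(X_i)$ by $\frac32\epsilon_iX_i$. Jensen's inequality then replaces $\epsilon_i$ by $\sqrt{\pi/2}\,\gamma_i$. Since $\frac32\sqrt{\pi/2}<2$ and $0\in\mathcal C$, the result is at most

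$$4E\sup_f\sum_i\{\gamma_iX_i-\tfrac\kappa4|X_i|\}.$$

Condition on the sample and apply Lemma 2 with $b_i=\xi_i/B$. $\square$

**Proof of Theorem 1(a) and inequality (3).** Take $\xi_i=w_0(A_i,W_i)\{Y_i-\bar Q_0(A_i,W_i)\}$ and $\psi_n=n^{-1}\sum_i\bar Q_0(\cdot,W_i)$. Then

$$R(\psi,q)-R_n^{\rm lin}(\psi)=\frac2n\sum_iX_i(\psi)-2\int\psi(q-\psi_n)\,d\nu.\tag{7}$$

The right side is linear in $\psi$, so its norm over $\mathcal F$ is its supremum over $\mathcal C$.

Restrict $q$ to $(1-\kappa)\psi_n+\kappa\mathcal Q$. This is a convex subset of $\mathcal Q$ that is weakly compact in $L^2(\nu)$. The minimax theorem gives

$$\Delta_n\le2\sup_{f\in\mathcal C}\Big[\frac1n\sum_iX_i(f)-\kappa\int\{f_+(1-\psi_n)+f_-\psi_n\}\,d\nu\Big].$$

A variable in $[0,1]$ with mean $p$ has mean absolute deviation at most $2p(1-p)$. By (1), the last integral is therefore at least

$$\frac1n\sum_i\int|f(a)|\,\bar Q_0(a,W_i)\{1-\bar Q_0(a,W_i)\}\,d\nu(a)\ge\frac1{2n}\sum_iE\{|X_i(f)|\mid W_i\}.$$

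Also $E\{X_i(f)\mid W_i\}=0$. Apply Lemma 3 conditionally on $W_1,\dots,W_n$, with $\kappa/2$ in place of $\kappa$. The choice $\kappa=1$ proves both results. General $\kappa$ gives the bound used in Section 3.1. $\square$

**Proof of Corollary 1.** Fix a fold and condition on its training sample. For each candidate, the difference $L_{\hat{\bar Q}_v,\hat w_v}(\psi)-L_{\bar Q_0,w_0}(\psi)$ is bounded by $CB$ and has $L^2(P_0)$ norm at most $C(\delta_w+B\delta_Q)$. By (1), its mean is $2P_0\{\psi(\hat w_v-w_0)(\hat{\bar Q}_v-\bar Q_0)\}$.

By Bernstein's maximal inequality, the conditional expectation of the largest A-IPTW remainder is at most a constant depending on $V$ times

$$\delta_w\delta_Q+(\delta_w+B\delta_Q)\sqrt{\frac{\log2K_n}n}+\frac{B\log2K_n}n.$$

This is $o_P(n^{-1/2})$. Theorem 1(a) bounds the conditional expectation of the gap by $O(\sqrt{K_n}/n)=o(n^{-1/2})$. Apply (2) and the conditional Markov inequality, and average over the folds. $\square$

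**Proof of the upper bound in Theorem 2.** Let $\hat q$ be the projection of $\tilde R(\psi)=\int\psi^2d\nu-2\mathbb P_n\{\psi(A)Y\}$. By the minimax theorem,

$$U:=\inf_q\|R(\cdot,q)-\tilde R\|_{\mathcal F}=2\sup_{f\in\mathcal C}\Big[\mathbb P_n\{f(A)Y\}-\int f_+\,d\nu\Big].$$

Since $1/4\le\psi_0\le3/4$,

$$\int f_+\,d\nu\ge\int f\psi_0\,d\nu+\frac14\int|f|\,d\nu\ge E\{f(A)Y\}+\frac14E|f(A)Y|.$$

Lemma 3 with $\xi_i=Y_i$ gives $EU\le Cr(n,K)$. Changing one observation changes $U$ by at most $2/n$, so $\operatorname{Var}U\le2/n$ by the Efron–Stein inequality. For each candidate,

$$|R(\psi,\hat q)-R_0(\psi)|\le U+1/n+|\tilde R(\psi)-R_0(\psi)|.$$

The mean squared error is therefore at most $C\{r(n,K)^2+1/n\}\le C\log(2+K/n)/n$. $\square$

## Appendix B: Lower bounds

In a null trial, (7) becomes

$$R(\psi,q)-R_n^{\rm lin}(\psi)=\mathbb P_n\{\psi(A)(2Y-1)\}-\int\psi(2q-1)\,d\nu.\tag{8}$$

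**Proof of Theorem 1(b).** Let $m\ge16$ be a power of two, and let $J\ge1$ satisfy $Jm\le n$. Let $H$ be an $m\times m$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=mI$. Take disjoint intervals $I_{ji}$, for $j\le J$ and $i\le m$, each of length $1/(16n)$. The library consists of the constant $1/2$ and the $m2^J$ curves

$$\psi_{k,\sigma}=\frac12+\frac12\sum_{j,i}\sigma_jH_{ki}1_{I_{ji}},\qquad k\le m,\quad\sigma\in\{-1,1\}^J.$$

Let $\zeta_{ji}$ be the sum of $2Y-1$ over the observations with dose in $I_{ji}$. For $q\in\mathcal Q$, put $u_{ji}=n\int_{I_{ji}}(2q-1)\,d\nu$, so that $|u_{ji}|\le1/16$. Subtracting (8) at the constant candidate from (8) at $\psi_{k,\sigma}$ leaves

$$\frac1{2n}\sum_j\sigma_j\{H(\zeta_j-u_j)\}_k.$$

Maximize over $\sigma$ and average over $k$. Since $\|Hu_j\|_1\le m\|u_j\|_2\le m^{3/2}/16$ for every $q$,

$$4n\Delta_n\ge U-\frac{J\sqrt m}{16},\qquad U=\frac1m\sum_j\|H\zeta_j\|_1.$$

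Each $(H\zeta_j)_k$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$, with total variance $s=m/16\ge1$. Its fourth moment is at most $s+3s^2\le4s^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt s/2$. Hence $EU\ge J\sqrt m/8$ and $EU^2\le J^2m/16$.

The Paley–Zygmund inequality gives $P(U\ge\frac34EU)\ge1/64$. On that event,

$$\Delta_n\ge\frac{J\sqrt m}{128n}.$$

It remains to choose $J$ and $m$.

* If $K\le4n$, take $J=1$ and let $m$ be the largest power of two not exceeding $\min\{n,(K-1)/2\}$. Then $m\ge cK$.
* If $K>4n$, take $J=\lfloor\min\{\log_2(K/(2n)),n/16\}\rfloor$ and let $m$ be the largest power of two not exceeding $n/J$. Then $J\sqrt m\ge\sqrt{nJ/2}$, and $J\ge c\log(1+K/n)$ because $K\le e^n$.

In both cases $m\ge16$, $m2^J+1\le K$, and $J\sqrt m/n\ge c\,r(n,K)$. $\square$

**Proof of the lower bound in Theorem 2.** We use binary outcomes and no covariates. Put $x=(K-1)/n$.

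If $x<16$, take the single candidate $1/2$, whose risk is $1/4-\int q\,d\nu$. Le Cam's two-point bound for the constant curves $1/2$ and $1/2+1/(4\sqrt n)$ gives the required bound $c/n$.

Suppose $x\ge16$. Let $e_1,\dots,e_{K-1}$ be Rademacher functions on $[0,1]$. They are orthonormal, have mean zero, and take values $\pm1$. Use the candidates $1/2$ and $\psi_k=(1+e_k)/2$, for which

$$R(\psi_k,q)-R(1/2,q)=\frac14-\int e_kq\,d\nu.\tag{9}$$

Given any estimator $\hat q$, put $T_k=\int e_k\hat q\,d\nu$. Bessel's inequality for $\hat q-1/2$ gives $\sum_kT_k^2\le1/4$. Under the null trial, some $k$ therefore has $E_0T_k^2\le1/(4nx)$.

Let $P_1$ have curve $1/2+\theta e_k$, where $\theta^2=(\log x)/(16n)$. Then $\theta\le1/4$, so $P_1\in\mathcal M$. Under the null trial, the likelihood ratio of the sample has second moment $(1+4\theta^2)^n\le x^{1/4}$. By the Cauchy–Schwarz inequality,

$$|E_1T_k|\le\frac{x^{-3/8}}{2\sqrt n}\le\frac\theta2,$$

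where the last step uses $x\ge16$. Hence $E_1(T_k-\theta)^2\ge\theta^2/4$. By (9), one of the two risk estimates has mean squared error at least $\theta^2/16\ge c\log(2+K/n)/n$. $\square$

**Proof of inequality (4).** For a vector $y$ indexed by finitely many doses, define the seminorm $\|y\|_*=\sup_{\psi\in\mathcal F}|\sum_ay_a\psi(a)|$.

*Step 1: a small gap gives a wide set of balanced vectors.* For a set $S$ of $m\ge2$ doses, define

$$\mathcal K_S=\{y\in\mathbb R^S:\|y\|_*\le24\Gamma(m),\ \|y\|_2\le48\sqrt m\},\qquad\phi_S(x)=\max_{y\in\mathcal K_S}\langle x,y\rangle.$$

We claim that

$$E\phi_S(\gamma)\ge m/32.\tag{10}$$

Run the null trial with $\nu$ uniform on $S$ and sample size $n'=\lfloor m/2\rfloor$. Let $\zeta_a$ be the sum of $2Y-1$ at dose $a$. By (8),

$$n'\Delta_{n'}=\min\{\|\zeta-u\|_*:\|u\|_\infty\le n'/m\}.$$

Let $y=\zeta-u$ attain the minimum. Then $E\|y\|_*\le\Gamma(m)$ and $E\|y\|_2\le2\sqrt m$. Markov's inequality gives $P(y\notin\mathcal K_S)\le1/12$.

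Let $\eta_a=\operatorname{sign}\zeta_a\in\{-1,0,1\}$, and let $N$ count the nonzero $\eta_a$. Since $|u_a|\le1/2$, we have $\langle\eta,y\rangle\ge N/2$. Counting the doses observed exactly once gives

$$EN\ge n'(1-1/m)^{n'-1}\ge m/6.$$

Because $\phi_S\ge0$ and $N\le m$, it follows that $E\phi_S(\eta)\ge\frac12(m/6-m/12)=m/24$.

The law of $\eta$ is invariant under coordinate sign changes. Replace its zeros by independent random signs, and multiply its coordinates by independent half-normal variables. This produces a standard Gaussian $\gamma$ with $E(\gamma\mid\eta)=\sqrt{2/\pi}\,\eta$. Jensen's inequality proves (10).

*Step 2: partial coloring.* We follow the method of [12]. Let $|S|=m$ and $z\in(-1,1)^S$. For $I\subset S$ with $|I|\le m/2$ and $m\ge4$, (10) and Gaussian concentration give

$$P\{\phi_{S\setminus I}(\gamma)\le m/128\}\le e^{-cm}.$$

There are at most $(e/\delta)^{\delta m}$ sets of size at most $\delta m$, and $P(\|\gamma\|_1\le2m)\ge1/2$. Hence there are absolute constants $\delta\in(0,1/2)$ and $m_0$ with the following property. For $m\ge m_0$, some vector $\gamma$ satisfies $\|\gamma\|_1\le2m$ and $\phi_{S\setminus I}(\gamma)>m/128$ for all $|I|\le\delta m$.

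Fix such a $\gamma$. Let $y^*$ maximize $\langle\gamma,y\rangle$ subject to

$$\|y\|_*\le512\cdot24\,\Gamma(m),\qquad z+y\in[-1,1]^S.$$

The maximum is at most $2\|\gamma\|_1\le4m$. Let $I=\{a:|z_a+y_a^*|=1\}$.

Suppose $|I|\le\delta m$. Then some $y'\in512\,\mathcal K_{S\setminus I}$, extended by zero on $I$, has $\langle\gamma,y'\rangle>4m$. For small $t>0$, the vector $(1-t)y^*+ty'$ is feasible. Indeed, the seminorm constraint and the constraints on $I$ hold by convexity, and the other constraints are slack at $y^*$. This vector has a larger objective value, a contradiction. Thus $z+y^*$ has more than $\delta m$ coordinates equal to $\pm1$.

*Step 3: iteration.* Start from $z=0$ on any set of at most $n$ doses. Apply Step 2 repeatedly to the coordinates not yet equal to $\pm1$. Their number shrinks by a factor of at least $1-\delta$ per round. Only a bounded number of rounds therefore start in any range $(n/2^{j+1},n/2^j]$, and each adds at most $C\Gamma(n/2^j)$ to $\|z\|_*$. When fewer than $m_0$ coordinates remain, round them to the nearest sign, at a cost of at most $m_0$. This proves (4).

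The equivalences in Theorem 3 follow from (3), (4) and dominated convergence, since $\sum_j(j+1)^22^{-j\rho}<\infty$. $\square$

**Proof of Proposition 1.** Put $t=b/4$. Let $\hat b$ be the fraction of doses in $[0,b]$, and let $\bar y$ be their mean outcome. Then $\bar y\to1/2$ in probability. Since $nb^3=1$, the ratio $(\hat b-b)/b^2$ converges in law to a standard normal variable $Z$.

The candidates and initial estimators do not depend on the training sample. The pooled targeting step is therefore a full-sample fit of $\operatorname{expit}(\varepsilon\psi_k)$, after rescaling $\varepsilon$. With probability tending to one, the fitted value for $\psi_1$ on $[0,b]$ is $\bar y$.

For $\psi_2$, write $p=\operatorname{expit}(\varepsilon/2)$ and $p'=\operatorname{expit}(\varepsilon t)$. The score equation is

$$\hat b(\bar y-p)/2-t(1-\hat b)p'=0.$$

The left side is decreasing in $\varepsilon$. Divided by $b$, it converges in probability to $1/8-p/2$ for each $\varepsilon$. The root therefore converges to the finite value at which $p=1/4$, and so $p'\to1/2$.

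Using the score equation, the estimated risk of $\psi_2$ minus that of $\psi_1$ is

$$t^2(1-b)-b(p-\bar y)-2t(1-b)p'=t^2(1-b)-2tp'(1-b/\hat b).$$

Divided by $t^2$, this converges in law to $1-4Z$. Thus $\psi_2$ is selected with probability tending to $P(Z>1/4)$. Its excess risk is $t^2(1-b)\sim n^{-2/3}/16$.

Theorem 2 of [1] restricts $\varepsilon$ to a grid of polynomial size. By convexity of the loss, a grid of mesh $n^{-2}$ on $[-n,n]$ changes the estimated risks by $O_P(n^{-2})=o_P(t^2)$. The conclusion is therefore the same for that version. $\square$
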